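\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gtr}{\gamma_R^{\mathrm{tr}}}
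\newcommand{\can}{\mathsf{can}}

\title{Turnstile Algorithms for Polynomial-Length Streams\\
Are Linear Sketches: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Liu, and Yu (FOCS 2026) proved that an $S$-bit turnstile algorithm that is
correct on streams of length $\poly(D,n)$ can be replaced, on vectors of norm at
most $D$, by a linear sketch of $O(S)$ bits. For smooth problems they obtained a
bounded-entry integer sketch with a logarithmic factor fewer rows. Their proof
rests on a structure theorem for the large Fourier spectrum of a dense piece of a
discrete Gaussian.

We give a short proof of both theorems, with the same stream length and error
bounds, and with the extensions to strict streams and read-once branching
programs. It uses no Fourier analysis and no geometry of numbers. A telescoping
sum of entropies shows that the algorithm cannot tell apart more than $2^{S+1}$
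shifts of its input. The pigeonhole principle and a divisibility argument on the
Boolean cube then turn this bound into a sketch.
\end{abstract}

\section{Introduction}

A turnstile stream describes a vector $x\in\Z^n$ by a sequence of updates, each of
which adds $+1$ or $-1$ to one coordinate. An algorithm reads the updates once,
keeps $S$ bits of memory, and answers a question about $x$ at the end. The usual
way to build such an algorithm is to store a \emph{linear sketch} of $x$, that is,
its image under a homomorphism from $\Z^n$ to a small group.

Does any other method ever use much less space? Li, Nguyen, and
Woodruff~\cite{LNW14} showed that none does if the algorithm must handle extremely
long streams. Kallaugher and Price~\cite{KP20} showed that nonlinear algorithms can
win by an exponential margin on streams of linear length. The case of polynomial
length was settled by Jiang, Liu, and Yu~\cite{JLY26}: linear sketches are again
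optimal, up to a constant factor. Their theorem has since been used in lower bounds
for Schatten norms~\cite{Yan26} and for satisfiability under deletions~\cite{BSV26}.
We know of no proof of it besides the original one.

\subsection{Our results}

We reprove the two reductions of~\cite{JLY26}. The statements are theirs, and our
contribution is the proof.

\begin{theorem}[Informal exact reduction, see Corollary~\ref{cor:main}]
\label{thm:intro-exact}
Let $R\ge\max\{n^8,D^3\}$ be sufficiently large. If a randomized $S$-bit algorithm
solves a problem on all turnstile streams of length at most $R^4$, then a
randomized linear sketch with $O(S)$ measurements and $O(S)$ bits solves it on
every $x$ with $\|x\|_2\le D$.
\end{theorem}

\begin{theorem}[Informal mollified reduction, see Theorem~\ref{thm:mollified}]
Let $R\ge n^8$ be sufficiently large, and let $\calI$ be a distribution on vectors
of norm at most $R^{5/4}$. Suppose that Gaussian noise of radius $R$ rarely changes
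the answer much on $\calI$. Then an algorithm as above gives an integer sketch for
$\calI$ with $O(S/\log R)$ rows and entries bounded by $R$.
\end{theorem}

The formal versions cover approximation, promise, and relation problems. They
include Theorem~6.1.6, Corollary~6.1.7, and Theorem~6.2.4 of~\cite{JLY26}. The only
outside results we use are textbook facts: basic properties of entropy, Pinsker's
inequality, the cyclic decomposition of finite Abelian groups, and the minimax
theorem for finite games. The proof of Theorem~\ref{thm:intro-exact} does not
involve Gaussians.

\subsection{Related work}

\paragraph{The Fourier-analytic proofs.}
Hosseini, Lovett, and Yaroslavtsev~\cite{HLY19} treated updates modulo an integer.
They feed the algorithm many random blocks, correct the sum with one last block,
and apply Chang's lemma~\cite{Cha02}. To work over $\Z$, the proof in~\cite{JLY26}
establishes a Rudin inequality for discrete Gaussians and covers the large spectrum
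by dissociated geometric chains. It rounds these chains to a finite subgroup of the
torus, using ``resets'' and ``promotions'' whose cost is bounded by a second
dissociation argument and a volume argument. It then symmetrizes, and returns to
total variation through Fej\'er kernels. Here these steps are replaced by
Propositions~\ref{prop:multiplier} and~\ref{prop:subgroup} and
Lemma~\ref{lem:state}.

We keep the outer frame of~\cite{HLY19,JLY26}: the shape of the stream, the goal of
translation invariance, decoding on the fibers of the sketch, and minimax. The
added noise in the mollified reduction is from~\cite{JLY26}.

\paragraph{Sketches from collisions.}
Dividing $\Z^n$ by differences that the algorithm does not notice is the method
of~\cite{Gan08,LNW14,AHLW16}. Kallaugher and Price~\cite{KP20} find such
differences for deterministic algorithms by the pigeonhole principle.
Section~\ref{sec:structure} does this when each difference carries a small error.
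Its separated lists are an approximate form of dissociated sets, and of the
independent lists in the $L_0$ lower bound of~\cite{JLY26}. We have not seen the
divisibility argument of Proposition~\ref{prop:multiplier} elsewhere.

\paragraph{Entropy and almost-periods.}
That a random walk with slowly growing entropy is nearly invariant under its own
steps is a classical idea; see Kaimanovich and Vershik~\cite{KV83}, and
Benjamini, Duminil-Copin, Kozma, and Yadin~\cite{BDKY15} for a quantitative form.
We apply it conditionally on the memory state. Finding many almost-periods without
Fourier analysis is also the theme of Croot and Sisask~\cite{CS10}.

\section{Technical overview}

\paragraph{Almost-periods from entropy.}
Feed the algorithm independent random vectors $X_1,\dots,X_M$, followed by a block
that brings the total to a target $y$. Let $V_t=X_1+\dots+X_t$, and let $\nu$ be
the law of $V_t$ given the memory state at time $t$. Call $v$ an
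\emph{almost-period} if shifting by $v$ barely changes $\nu$ in total variation.
Two targets that differ by an almost-period produce nearly the same output
distribution. So we want a subgroup of index $2^{O(S)}$ whose short vectors are all
almost-periods.

The entropy of $V_t$ given the state stays below $O(n\log R)$, so at most steps it
hardly grows. At such a step, two typical values of $X_{t+1}$ that lead to the same
state differ by an almost-period. It follows that among any $2^{S+1}+1$ short
vectors, some two differ by an almost-period.

\paragraph{The obstruction.}
We cannot just take the group generated by the almost-periods. Errors add up along
a sum, and a short vector may need exponentially many terms, as $e_n$ does for the
generators $e_1,e_2-2e_1,\dots,e_n-2e_{n-1}$. Modulo $q$ this problem disappears,
since $nq$ terms always suffice. We may work modulo $q$ if all the vectors $qe_i$
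are almost-periods. That can fail, for instance when the algorithm stores one
coordinate exactly. We show that it holds for a small $q$ once $O(S/\log R)$
directions are set aside.

\paragraph{A common multiplier.}
Let $T$ be a small power of $R$. Choose a longest list $u_1,\dots,u_d\in\{0,1\}^n$
such that no two combinations with coefficients in $\{0,\dots,T-1\}$ differ by an
almost-period. Then $T^d\le2^{S+1}$. By maximality, each $x\in\{0,1\}^n$ has a
positive multiplier $a_x<T$ for which $a_xx$ is an almost-period modulo the $u_j$.
The least common multiple of the $a_x$ could be huge. However, each edge
$\{x,x+e_i\}$ of the cube gives a multiplier $a_xa_{x+e_i}$ for $e_i$, and so the
greatest common divisor $g_i$ of these products is one too. The edges in direction
$i$ form a perfect matching. Hence all the numbers $g_i^{2^{n-1}}$ divide the same
integer $\prod_xa_x\le T^{2^n}$, and $q=\operatorname{lcm}(g_1,\dots,g_n)$ is at
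most $T^2$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:structure} finds the
multiplier and the subgroup, and Section~\ref{sec:invariance} substitutes the
parameters. Section~\ref{sec:reduction} gives the entropy argument and proves the
two reductions.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\log$ for the base-two logarithm and $\Z_q$ for $\Z/q\Z$. All implicit
constants are absolute.

\subsection{Streaming algorithms and linear sketches}

The model is that of~\cite{JLY26}. A stream is a sequence of updates $\pm e_i$, and
its \emph{final vector} is their sum. It is \emph{strict} if all partial sums are
nonnegative. A randomized $S$-bit algorithm, where $S\ge1$, is a distribution over
deterministic algorithms with at most $2^S$ states.

A \emph{linear sketch} is a homomorphism $\calA$ from $\Z^n$ to an Abelian group,
with a decoder $g$; its answer on $x$ is $g(\calA(x))$. Its \emph{image size} is
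$|\calA(\Z^n)|$. It has \emph{dimension} $m$ if the group is $\Z^m$ or
$(\mathbb R/\Z)^m$. A finite Abelian group $G$ is a product of at most $\log|G|$
cyclic groups, each of which embeds in $\mathbb R/\Z$. So a sketch of image size
$2^{O(S)}$ can always be given dimension $O(S)$. A randomized sketch is a
distribution over sketches.

A \emph{problem} is a relation $\calR\subseteq\Z^n\times\calO$, and $o$ is
\emph{valid} for $x$ if $(x,o)\in\calR$. In a \emph{metric approximation problem}
with accuracy $\epsilon$, the set $\calO$ lies in a metric space $\mathcal M$, and
there is a map $f:\Z^n\to\mathcal M\cup\{*\}$. An output $o$ is then valid, or
\emph{$\epsilon$-accurate}, if $f(x)=*$ or $\dist(o,f(x))\le\epsilon$. Exact
computation and promise problems are the case $\epsilon=0$.

\subsection{Seminorms and entropy}

A \emph{seminorm} on $\Z^n$ is a function $N\ge0$ with $N(0)=0$, $N(-x)=N(x)$, and
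$N(x+y)\le N(x)+N(y)$. For a law $\nu$ on $\Z^n$, let $\tau_v\nu$ be its translate
by $v$, and put
\[
\Delta_\nu(v):=\dTV(\nu,\tau_v\nu).
\]
Since $\dTV(\tau_x\nu,\tau_y\nu)=\Delta_\nu(x-y)$, this is a seminorm. Applying one
randomized map to two laws does not increase their distance, so
$\Delta_{\nu*\mu}\le\min\{\Delta_\nu,\Delta_\mu\}$.

\begin{definition}[Crowded seminorm]
A seminorm $N$ is \emph{$K$-crowded} on a set if every list $z_1,z_2,\dots$ of more
than $K$ points of the set has $N(z_j-z_k)\le1$ for some $j\ne k$.
\end{definition}

Entropy $H$, mutual information $I$, and divergence $\KL$ are in nats. We use the
identity $I(A;B)=\E_{a\sim A}\KL(\Law(B\mid A=a)\,\|\,\Law(B))$ and Pinsker's
inequality $2\dTV(\mu,\mu')^2\le\KL(\mu\|\mu')$; see~\cite{CT06}.

\subsection{Global parameters}

Outside Section~\ref{sec:structure}, $R\ge n^8$ is an integer larger than a
suitable absolute constant, and the following values are fixed.
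\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Role\\
\midrule
$M:=R^2$ & Number of random blocks.\\
$K:=2^{S+1}$ & Crowding bound.\\
$\eta:=10\sqrt{n\ln R}/R\le10R^{-15/16}\sqrt{\ln R}$ & Error of one almost-period.\\
$T:=\lceil R^{1/200}\rceil$ & Range of coefficients.\\
$B:=\{z\in\Z^n:\|z\|_1\le R/8\}$ & Set of short shifts.\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}[Spread law]
A law $\gamma$ on $\Z^n$ is \emph{spread} if it is supported on
$\{\|x\|_1\le R^{3/2}\}$ and $\Delta_\gamma(e_i)\le2/R$ for all $i$. In that case
$\Delta_\gamma(v)\le2\|v\|_1/R$ for all $v\in\Z^n$.
\end{definition}

The uniform law on $\{0,\dots,R-1\}^n$ is spread, since it has
$\Delta_\gamma(e_i)=1/R$. This example suffices for Theorem~\ref{thm:intro-exact}.
To match the distributional statements of~\cite{JLY26}, let $\gamma_R$ be the law on
$\Z^n$ proportional to $e^{-\pi\|x\|_2^2/R^2}$, and let $\gtr$ be $\gamma_R$
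conditioned on $\|x\|_2\le100R(\sqrt n+\ln R)$. Appendix~\ref{app:gaussian} checks
the following.

\begin{fact}\label{fact:gaussian}
The law $\gtr$ is spread, and $\gtr\le\frac32\gamma_R$ pointwise.
\end{fact}

\section{Structure of crowded seminorms}\label{sec:structure}

In this section $T\ge2$ is any integer, $K\ge1$, and $N$ is a seminorm on $\Z^n$
that is $K$-crowded on $\{0,\dots,nT^2\}^n$. We start with a standard bound on the
length of sums modulo $q$.

\begin{fact}[Short sums]\label{fact:short}
Each element of the subgroup generated by a set $P\subseteq\Z_q^n$ is a sum of at
most $nq$ elements of $P$, with repetition allowed.
\end{fact}

\begin{proof}
Assume $q\ge2$. List $P$ as $p_1,p_2,\dots$, and let $r_j\le q$ be the order of
$p_j$ modulo the subgroup generated by its predecessors. Then $\prod_jr_j\le q^n$,
and each element in question equals $\sum_jk_jp_j$ with $0\le k_j\le r_j-1$.
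Concavity gives $r-1\le(q-1)\log_qr$ for $1\le r\le q$, so $\sum_jk_j\le(q-1)n$.
\end{proof}

\subsection{A common multiplier}

\begin{proposition}\label{prop:multiplier}
There are integers $1\le q\le T^2$ and $0\le d\le n$ with $T^d\le K$, a matrix
$U\in\{0,1\}^{n\times d}$, and a matrix $C\in\Z^{d\times n}$ with entries at most
$4T^4$ in absolute value, such that the vectors
\[
b_i:=qe_i-UCe_i\qquad\text{satisfy}\qquad N(b_i)\le4T^3\qquad(1\le i\le n).
\]
\end{proposition}

\begin{proof}
If $T^n\le K$, take $q=1$, $d=n$, and let $U$ and $C$ be the identity. Now assume
$T^n>K$.

\medskip\noindent\emph{A multiplier for each vertex.}
Call a list $u_1,\dots,u_d\in\{0,1\}^n$ \emph{separated} if
$N(\sum_j(c_j-c_j')u_j)>1$ for all distinct $c,c'\in\{0,\dots,T-1\}^d$. The empty
list is separated. By crowding, a separated list of length $d\le n$ has $T^d\le K$,
so there is none of length $n$ or more. Let $U$ have the vectors of a longest
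separated list as its columns.

Appending any $x\in\{0,1\}^n$ destroys separation. The two offending coefficient
vectors differ in the last place, since the old list is separated. Their difference
gives $a_x\in\Z$ and $c_x\in\Z^d$ with
\[
1\le a_x\le T,\qquad\|c_x\|_\infty\le T,\qquad N(a_xx-Uc_x)\le1.
\]
Let $\{x,y\}$ be an edge of the cube, with $y=x+e_i$. Subtracting $a_y(a_xx-Uc_x)$
from $a_x(a_yy-Uc_y)$ gives
\begin{equation}\label{eq:edge}
N(a_xa_ye_i-Uc)\le2T,\qquad\text{where }c=a_xc_y-a_yc_x\text{ has }
\|c\|_\infty\le2T^2.
\end{equation}

\noindent\emph{One multiplier for all directions.}
Let $g_i$ be the greatest common divisor of the products $a_xa_y$ over the
$2^{n-1}$ edges in direction $i$, and let $q:=\operatorname{lcm}(g_1,\dots,g_n)$.
These edges cover each vertex exactly once, so $g_i^{2^{n-1}}$ divides
$\prod_xa_x$. This holds for every $i$. Therefore $q^{2^{n-1}}$ divides
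$\prod_xa_x\le T^{2^n}$, and $q\le T^2$.

\medskip\noindent\emph{Combining the edges.}
Fix $i$, and let $m\le T^2$ be one of the products in direction $i$. Since $g_i$
divides $q$, the number $q$ is an integer combination of the products in that
direction. By Fact~\ref{fact:short} in $\Z_m$, it is congruent modulo $m$ to a sum
$m'$ of at most $m$ of them. Both $q$ and $m'$ lie in $[0,mT^2]$, so $q=m'+km$ with
$|k|\le T^2$. Thus $q$ is a signed sum of at most $2T^2$ products. The same signed
sum of the vectors in~\eqref{eq:edge} has the form $qe_i-Uc$, with
$\|c\|_\infty\le4T^4$ and $N(qe_i-Uc)\le4T^3$. Take this $c$ as column $i$ of $C$.
\end{proof}

We will use the proposition through the identity
\begin{equation}\label{eq:kernel}
qv=\sum_iv_ib_i\qquad\text{whenever }Cv=0.
\end{equation}

\subsection{A subgroup of small index}

\begin{proposition}\label{prop:subgroup}
With $d$ and $C$ as above, there is a subgroup $L\le\Z^n$ of index at most
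$K(9nT^6)^d$ such that every $v\in L$ with $Cv=0$ satisfies
\[
N(v)\le5T^5(\|v\|_1+n^2).
\]
\end{proposition}

\begin{proof}
Let $L$ be generated by $q\Z^n$ and
\[
P:=\{p\in\Z^n:\|p\|_\infty\le q,\ Cp=0,\ N(p)\le1\}.
\]
Choose one representative $x\in\{0,\dots,q-1\}^n$ of each coset of $L$. Since
$\|Cx\|_\infty\le4nT^6$, the vector $Cx$ takes at most $(9nT^6)^d$ values. If more
than $K$ representatives shared a value, two of them would differ by an element of
$P$, by crowding. This is impossible, and the index bound follows.

Now let $v\in L$ with $Cv=0$. By Fact~\ref{fact:short}, $v=p_1+\dots+p_k+qw$ with
$p_j\in P$, $k\le nq$, and $w\in\Z^n$. Then $Cw=0$ and $\|w\|_1\le\|v\|_1+n^2q$.
Applying~\eqref{eq:kernel} to $w$ gives
\[
N(v)\le k+N(qw)\le nq+4T^3\|w\|_1\le5T^5(\|v\|_1+n^2).\qedhere
\]
\end{proof}

\section{Translation invariance}\label{sec:invariance}

We now return to the global parameters. In both corollaries, $\nu$ is a law on
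$\Z^n$ such that $\Delta_\nu/\eta$ is $K$-crowded on $B$.

\begin{corollary}\label{cor:inv-exact}
There is a homomorphism $\calA$ on $\Z^n$ of image size at most $K^{401}$ such that
$\Delta_\nu(v)\le R^{-1/3}$ whenever $\calA(v)=0$ and $\|v\|_2\le2R^{1/3}$.
\end{corollary}

\begin{proof}
Since $n^2T^2\le R/8$, Section~\ref{sec:structure} applies to $N=\Delta_\nu/\eta$.
Put
\[
\calA(x):=(x+L,\ Cx\bmod R)\in(\Z^n/L)\times\Z_R^d.
\]
The image size is at most $K(9nT^6R)^d\le KR^{2d}\le KT^{400d}\le K^{401}$. A vector
$v$ as in the statement has $\|v\|_1\le2\sqrt nR^{1/3}\le2R^{19/48}$. Hence
$\|Cv\|_\infty\le4T^4\|v\|_1<R$, and so $Cv=0$. Proposition~\ref{prop:subgroup}
gives
\[
\Delta_\nu(v)\le5T^5(\|v\|_1+n^2)\eta
=O\bigl(R^{1/40+19/48-15/16}\sqrt{\ln R}\bigr)\le R^{-1/3}.\qedhere
\]
\end{proof}

With added noise the subgroup $L$ is not needed, and $C$ alone is the sketch.

\begin{corollary}\label{cor:inv-mollified}
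There is an integer matrix $C$ with $O(S/\log R)$ rows and entries bounded by $R$
such that $\Delta_{\nu*\gtr}(v)\le R^{-1/10}$ for all $v\in\Z^n$ with $Cv=0$ and
$\|v\|_2\le2R^{5/4}$.
\end{corollary}

\begin{proof}
Let $\lambda:=\lceil\sqrt R\rceil$. Since $\lambda n^2T^2\le R/8$,
Proposition~\ref{prop:multiplier} applies to $N(x)=\Delta_\nu(\lambda x)/\eta$. Its
matrix $C$ has $d\le200(S+1)/\log R$ rows and entries bounded by $4T^4\le R$.

By~\eqref{eq:kernel}, $v=\sum_i\frac{v_i}{\lambda q}\,\lambda b_i$. Round each
coefficient $v_i/(\lambda q)$ toward zero to an integer, and call the resulting sum
$p$. We have $\|v\|_1\le2R^{21/16}$ and $\|b_i\|_1\le q+4ndT^4\le5n^2T^4$, so
\begin{align*}
\Delta_\nu(p)&\le\frac{\|v\|_1}{\lambda}\cdot4T^3\eta
 =O\bigl(T^3R^{-1/8}\sqrt{\ln R}\bigr),\\
\Delta_{\gtr}(v-p)&\le\frac2R\sum_i\|\lambda b_i\|_1
 \le\frac{10\lambda n^3T^4}R=O\bigl(T^4R^{-1/8}\bigr).
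\end{align*}
The sum of these two terms bounds $\Delta_{\nu*\gtr}(v)$, and it is
$O(R^{1/50-1/8})\le R^{-1/10}$.
\end{proof}

\section{From streaming algorithms to linear sketches}\label{sec:reduction}

It remains to get the law $\nu$ from an algorithm and to decode. The two lemmas
that do this serve both reductions.

\subsection{Exact reduction}

Let $\can(v)$ be the block of $\|v\|_1$ updates that adds $v$, one coordinate after
another.

\begin{definition}[Stream distributions]\label{def:stream}
Fix a spread law $\gamma$ and a law $\calI$ on
$\{y\in\Z^n:\|y\|_2\le R^{5/4}\}$. Draw $X_1,\dots,X_M\sim\gamma$, $Y\sim\calI$, and
$Z\sim\zeta$ independently, and put $V_t:=X_1+\dots+X_t$. The stream is
\[
\can(X_1),\ \dots,\ \can(X_M),\ \can(Y+Z-V_M).
\]
It is \emph{exact} if $\zeta$ is the point mass at $0$, and \emph{mollified} if
$\zeta=\gtr$.
\end{definition}

The final vector is $Y+Z$, and the length is at most
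$2R^{7/2}+\|Y+Z\|_1\le R^4$. The choice $\gamma=\gtr$ gives the two stream
distributions of~\cite{JLY26}.

\begin{lemma}[Conditioning on one state]\label{lem:state}
Suppose that on this stream a randomized $S$-bit algorithm gives an output valid for
$Y$ with probability at least $1-\delta$. Then there are a law $\nu$ on $\Z^n$ and
finitely supported laws $O_y$ on $\calO$, one for each $y$ in the support of
$\calI$, such that:
\begin{enumerate}
\item a sample of $O_Y$ is invalid for $Y\sim\calI$ with probability at most
$2\delta$;
\item $\dTV(O_y,O_{y'})\le\Delta_{\nu*\zeta}(y-y')$ for all $y,y'$;
\item $\Delta_\nu/\eta$ is $K$-crowded on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, we may take the algorithm to be deterministic. Let $\Sigma_t$ be its
state after $t$ blocks.

\medskip\noindent\emph{Choosing the time and the state.}
The state $\Sigma_{t+1}$ is a function of $(\Sigma_t,X_{t+1})$, and $X_{t+1}$ is
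independent of $(V_t,\Sigma_t)$. Hence
\begin{align*}
I(X_{t+1};V_{t+1}\mid\Sigma_t,\Sigma_{t+1})
&=H(V_{t+1}\mid\Sigma_t,\Sigma_{t+1})-H(V_{t+1}\mid\Sigma_t,X_{t+1})\\
&\le H(V_{t+1}\mid\Sigma_{t+1})-H(V_t\mid\Sigma_t).
\end{align*}
The sum over $0\le t<M$ is at most $H(V_M)\le n\ln(2R^{7/2}+1)\le4n\ln R$. Draw $t$
uniformly from this range, and draw $s$ from the law of $\Sigma_t$. By Markov's
inequality, the bounds
\[
\phi:=I(X_{t+1};V_{t+1}\mid\Sigma_{t+1},\,\Sigma_t=s)\le\frac{12n\ln R}{R^2},
\qquad
\Pr[\text{output invalid for }Y\mid\Sigma_t=s]\le2\delta
\]
fail with probability at most $1/3$ and $1/2$, respectively. Fix $(t,s)$ satisfying
both, and condition on $\Sigma_t=s$ from now on. The variables
$V_t,X_{t+1},\dots,X_M,Y,Z$ stay independent, and only the law of $V_t$ changes. Let
$\nu$ be that law, and let $O_y$ be the law of the output given $Y=y$.

Part~(1) holds by our choice. Given $Y=y$, the output is a function of $V_t-Z-y$ and
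$X_{t+1},\dots,X_M$, and this function does not depend on $y$. Since $\zeta$ is
symmetric, $V_t-Z$ has law $\nu*\zeta$. This proves~(2).

\medskip\noindent\emph{Crowding.}
Let $\chi(x)$ be the value of $\Sigma_{t+1}$ when $X_{t+1}=x$, and let $\mu_c$ be the
law of $V_{t+1}$ given $\Sigma_{t+1}=c$. By Pinsker's inequality,
\[
\phi=\E_{x\sim\gamma}\KL(\tau_x\nu\,\|\,\mu_{\chi(x)})
\ge2\,\E_{x\sim\gamma}\dTV(\tau_x\nu,\mu_{\chi(x)})^2.
\]
Call $x$ \emph{good} if it lies in the support of $\gamma$ and
$\dTV(\tau_x\nu,\mu_{\chi(x)})\le\eta/2$. Then $x\sim\gamma$ is good with probability
at least $1-2\phi/\eta^2\ge3/4$.

Take a list of more than $2^{S+1}$ points $z_j\in B$. Since
$\Delta_\gamma(z_j)\le1/4$, each $x+z_j$ is good with probability at least $1/2$. So
for some $x$, more than $2^S$ indices $j$ have $x+z_j$ good. Two such indices
$j\ne k$ have $\chi(x+z_j)=\chi(x+z_k)$, and the triangle inequality gives
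$\Delta_\nu(z_j-z_k)\le\eta$.
\end{proof}

The next lemma is a variant of~\cite[Lemma~6.1.5]{JLY26}. Its first part uses the
familiar majority-ball form of the median trick.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\calA$ be a homomorphism on $\Z^n$, and let $\theta\le1/10$. Suppose that
finitely supported laws $O_y$, indexed by the support of $\calI$, satisfy
$\dTV(O_y,O_{y'})\le\theta$ whenever $\calA(y)=\calA(y')$. Suppose also that a sample
of $O_Y$ is invalid for $Y\sim\calI$ with probability at most $\beta$.
\begin{enumerate}
\item For a metric problem with accuracy $\epsilon$, some decoder for $\calA$ is
$3\epsilon$-accurate on $Y$ with probability at least $1-3\beta$.
\item For any relation, some decoder for $\calA$ is valid on $Y$ with probability at
least $1-\beta-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each value $a$ of $\calA$ on the support of $\calI$, choose a preimage $y_a$ in
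that support and put $Q_a:=O_{y_a}$. Then $\dTV(Q_{\calA(y)},O_y)\le\theta$ for all
$y$. For~(2), draw each $g(a)$ from $Q_a$. The expected error of $g$ is at most
$\beta+\theta$, so some outcome does as well.

For~(1), let $g(a)\in\calO$ be a point whose closed $2\epsilon$-ball has $Q_a$-mass
above $1/2$, if there is one, and arbitrary otherwise. By Markov's inequality, with
probability at least $1-3\beta$ the target $y$ is such that $O_y$ gives mass at least
$2/3$ to the set $E$ of outputs valid for $y$. Fix such a $y$ with $f(y)\ne*$, and
put $a=\calA(y)$. Then $Q_a(E)\ge2/3-\theta>1/2$, so each point of $E$ is a candidate
for $g(a)$. The ball around the chosen point must meet $E$, and hence
$\dist(g(a),f(y))\le3\epsilon$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $R\ge n^8$ be a sufficiently large integer, and let $\calI$ be supported on
$\{\|y\|_2\le R^{1/3}\}$. Suppose that, for some spread law $\gamma$, a randomized
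$S$-bit algorithm solves a problem on the exact stream with probability at least
$1-\delta$. Then there is a deterministic linear sketch of dimension $O(S)$ and image
size $2^{O(S)}$ with the following guarantee on $Y\sim\calI$.
\begin{enumerate}
\item For a metric problem with accuracy $\epsilon$, its answer is
$3\epsilon$-accurate with probability at least $1-8\delta$.
\item For a relation, if $R\ge\delta^{-3}$, its answer is valid with probability at
least $1-3\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu$ and $O_y$ from Lemma~\ref{lem:state}, and $\calA$ from
Corollary~\ref{cor:inv-exact}. Two targets with $\calA(y)=\calA(y')$ have
$\dTV(O_y,O_{y'})\le\Delta_\nu(y-y')\le R^{-1/3}$. Apply Lemma~\ref{lem:decode} with
$\beta=2\delta$ and $\theta=R^{-1/3}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $R\ge n^8$ be a sufficiently large integer, let $D\le R^{1/3}$, and let
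$\calX\subseteq\{x\in\Z^n:\|x\|_2\le D\}$. Suppose a randomized $S$-bit algorithm
solves a problem with probability at least $1-\delta$ on each stream of length at
most $R^4$ with final vector in $\calX$. Then a randomized linear sketch of dimension
$O(S)$ and image size $2^{O(S)}$ has the guarantees of Theorem~\ref{thm:exact} on
every $x\in\calX$.
\end{corollary}

\begin{proof}
Let $\gamma$ be uniform on $\{0,\dots,R-1\}^n$. Theorem~\ref{thm:exact} applies to
every law $\calI$ on $\calX$, and always gives image size at most $K^{401}$. Consider
the game in which one player picks $x\in\calX$ and the other picks a deterministic
sketch within this size bound. A sketch matters only through the subset of $\calX$
on which it succeeds, so the game is finite. The minimax theorem gives one
distribution over sketches that has the stated success probability against every
$x$.
\end{proof}

\subsection{Mollified reduction}

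We use the notion of smoothness from~\cite{JLY26}.

\begin{definition}[Average smoothness]\label{def:smooth}
Let $Y\sim\calI$ and $Z\sim\gamma_R$ be independent. A map $f$ is
\emph{$(\epsilon,\delta)$-smooth} if, with probability at least $1-\delta$, either
$f(Y)=*$, or $f(Y)$ and $f(Y+Z)$ both lie in $\mathcal M$ and are within $\epsilon$.
A relation $\calR$ is \emph{$\delta$-smooth into $\calR'$} if, with probability at
least $1-\delta$, every output valid for $Y+Z$ under $\calR$ is valid for $Y$ under
$\calR'$.
\end{definition}

\begin{theorem}\label{thm:mollified}
Let $R\ge n^8$ be a sufficiently large integer, and let $\calI$ be supported on
$\{\|y\|_2\le R^{5/4}\}$. Suppose that, for some spread law $\gamma$, a randomized
$S$-bit algorithm solves a problem on the mollified stream with probability at least
$1-\delta$. Then there are an integer matrix with $O(S/\log R)$ rows and entries
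bounded by $R$, and a decoder for it, with the following guarantee on $Y\sim\calI$.
\begin{enumerate}
\item For an $(\epsilon,\delta)$-smooth metric problem with accuracy $\epsilon$, the
answer is $6\epsilon$-accurate with probability at least $1-16\delta$.
\item For a relation that is $\delta$-smooth into $\calR'$, if $R\ge\delta^{-10}$,
the answer is valid under $\calR'$ with probability at least $1-6\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:gaussian}, the event in Definition~\ref{def:smooth} fails with
probability at most $3\delta/2$ when $Z\sim\gtr$. So, except with probability
$5\delta/2$, the output of the algorithm is $2\epsilon$-accurate for $Y$ in case~(1),
and valid for $Y$ under $\calR'$ in case~(2). Apply Lemma~\ref{lem:state} to this
relaxed problem, and take $C$ from Corollary~\ref{cor:inv-mollified}. Two targets
with $Cy=Cy'$ have $\dTV(O_y,O_{y'})\le R^{-1/10}$. Lemma~\ref{lem:decode} with
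$\beta=5\delta$ and $\theta=R^{-1/10}$ gives both claims.
\end{proof}

\begin{remark}[Strict streams and read-once branching programs]
When $\gamma$ is uniform on $\{0,\dots,R-1\}^n$, the first $M$ blocks contain only
insertions, and the last block is monotone in each coordinate. The stream is
therefore strict whenever its final vector is nonnegative. For such final vectors,
both reductions need correctness only on strict streams.

Now let the transitions depend on the position in the stream, as in a read-once
branching program of width $2^S$. Put $\ell:=\lceil R^{3/2}\rceil$. For $t\le M$, pad
block $t$ with pairs $+e_1,-e_1$ until it ends at position $t\ell-1$ or $t\ell$, and
include this position in $\Sigma_t$. This costs one bit, preserves strictness, and
keeps the length below $R^4$. Lemma~\ref{lem:state} used only that $\Sigma_{t+1}$ is
determined by $(t,\Sigma_t,X_{t+1})$, and the output by $\Sigma_M$ and the last
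increment. So the proofs apply with $S+1$ in place of $S$.

If the program reads exactly $W\ge R^4$ updates, pad the last block too. This is
possible for every target whose coordinate sum has the parity of $W$, and no other
target can occur. In the mollified case, follow~\cite{JLY26} and condition $Z$ so
that $Y+Z$ has that parity. Each parity of $Z$ has probability at least $1/3$, because
$\Delta_{\gtr}(e_1)\le2/R$. Since $\Sigma_t$ determines the parity of $V_t$, the laws
of $V_t-Z-y$ are all conditioned on one event of probability at least $1/3$. Their
distances, and the smoothness error, grow by at most a constant factor.
\end{remark}

\appendix
\section{Proof of Fact~\ref{fact:gaussian}}\label{app:gaussian}

Let $\rho(s):=\sum_{k\in\Z}e^{-\pi k^2/s^2}$. Comparison with the integral gives
$|\rho(s)-s|\le1$. Hence
\[
\E_{x\sim\gamma_R}e^{\pi\|x\|_2^2/(2R^2)}
=\bigl(\rho(\sqrt2R)/\rho(R)\bigr)^n\le2^n.
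\]
By Markov's inequality, the truncation removes mass at most
$2^ne^{-5000\pi(n+\ln^2R)}\le R^{-100}$. This gives the pointwise bound, and also
$\dTV(\gtr,\gamma_R)\le R^{-100}$.

For a unimodal law on $\Z$, the distance to its shift by one telescopes to the mass
of its largest atom. The coordinates of $\gamma_R$ are independent and unimodal, so
$\Delta_{\gtr}(e_i)\le1/\rho(R)+2R^{-100}\le2/R$. Finally, on the support of $\gtr$
we have $\|x\|_1\le100R\sqrt n(\sqrt n+\ln R)\le R^{3/2}$. \qed

\end{document}
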